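# Bandwidth-free estimation and inference for panel count data with time-varying coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying coefficients in the mean model for panel count data are usually estimated by kernels or splines, which need smoothness assumptions and a smoothing parameter. We show that neither is necessary. Because counts cannot decrease, the coefficient curve increases in the order of a convex cone determined by the covariates. The unpenalized pseudo-likelihood estimator then converges at rate $n^{-1/3}$, even if the coefficients jump. We derive its limit distribution at almost every time where the event rate is positive, for any fixed number of bounded covariates with arbitrary support. The limit is the unique solution of a cone-constrained problem driven by Brownian motion. It is symmetric and has no atoms, which gives asymptotically exact confidence intervals without estimating any nuisance parameter. Under additional smoothness we obtain simultaneous bands, and smoothing the estimator recovers the normal limit of kernel regression.

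## 1. Introduction

Panel count data arise when a recurrent event process is seen only at a few visits, whose times differ between subjects. The number of events up to each visit is recorded, but the event times are not. An example is the childhood wheezing study analysed by Wang & Yu (2019), where episodes were counted by telephone and the effect of a risk factor appeared to change with age. The aim in such a study is to estimate this effect as a function of time and to attach a reliable confidence interval to it.

For constant coefficients there are two established approaches, estimating equations (Hu et al., 2003) and likelihood or pseudo-likelihood (Wellner & Zhang, 2007). Without covariates, the pseudo-likelihood estimator is the isotonic regression of Sun & Kalbfleisch (1995). Wellner & Zhang (2000) found its cube-root limit distribution, and Sen & Banerjee (2007) and Deng et al. (2021) constructed confidence intervals. These estimators need no smoothing.

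For time-varying coefficients the available methods do smooth. He et al. (2017) and Zhao et al. (2018) used splines. Wang & Yu (2019) pointed to the sensitivity of splines to the number of knots and to the lack of a pointwise limit distribution. They proposed a local partial likelihood and left bandwidth selection open. Their criterion compares subjects seen at exactly the same time, so it does not depend on the coefficient when visit times are continuously distributed.

In this paper we maximize the pseudo-likelihood over the whole model, with no kernel, sieve or penalty. The mean count must increase with time at every covariate value. This requirement is a drawback of mean models when the covariates themselves vary (Sun et al., 2026), but for time-varying coefficients it provides all the regularization needed. No coefficient is assumed to be monotone. The main result, Theorem 2, gives the pointwise limit distribution without any smoothness assumption on the coefficients, the baseline or the visit intensity.

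The estimator is a vector-valued isotonic regression, of the kind introduced for the coordinatewise order by Sasabuchi et al. (1983). The max–min formula behind the scalar theory is not available. The closest limit theorem known to us is that of Groeneboom et al. (2008a,b) for current status data with competing risks, where the order is coordinatewise and the components interact in a special way. Anevski & Merai (2026) treat monotone coefficients in an additive hazards model by isotonizing each coordinate separately. Here the cone may be curved and the information matrix is general. We follow the plan of Groeneboom et al., which is to characterize the estimator, prove local tightness and identify a unique limit. For tightness we adapt the energy method for free boundary problems (Antontsev et al., 2002), and for uniqueness we use a convexity argument.

In § 2 we describe the model and the estimator, and in § 3 we state the asymptotic results. Examples are given in § 4 and a discussion in § 5. The proofs are in the Appendices.

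## 2. The mean function model and cone-ordered pseudo-likelihood estimation

### 2.1. The conditional mean function model

Let $N(t)$ be the cumulative number of events and $Z\in\mathbb R^d$ a covariate. Put $X=(1,Z^{\mathsf T})^{\mathsf T}\in\mathbb R^p$, $p=d+1$, and let $\mathcal X$ be the support of $X$. We observe $n$ independent and identically distributed subjects. Subject $i$ is seen at times $T_{i1}<\dots<T_{ik_i}$ in $[a,b]$, with counts $Y_{ij}=N_i(T_{ij})$. Visits lost to censoring are omitted. The model is
$$E\{N(t)\mid Z\}=g\{X^{\mathsf T}\theta_0(t)\},\qquad a\le t\le b,\tag{1}$$
where $g$ is known and strictly increasing. We write $\beta$ for the last $d$ components of $\theta_0$.

The main case is $g=\exp$. Then $\theta_0=(\log\mu_0,\beta^{\mathsf T})^{\mathsf T}$ and the mean is $\mu_0(t)\exp\{\beta(t)^{\mathsf T}Z\}$. The identity gives an additive model. If $N$ records a single failure and $g$ is a distribution function, (1) is a regression model for interval-censored data, with time-varying odds ratios or cumulative hazard ratios as special cases.

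Define the cone and its dual
$$\mathcal C=\{w:x^{\mathsf T}w\ge0\text{ for all }x\in\mathcal X\},\qquad \mathcal C^*=\{s:s^{\mathsf T}w\ge0\text{ for all }w\in\mathcal C\}.$$
A function $\theta$ is called $\mathcal C$-increasing if $\theta(t)-\theta(s)\in\mathcal C$ whenever $s<t$.

**Proposition 1.** *Suppose that $Z$ is bounded and $E(XX^{\mathsf T})$ is nonsingular. Under (1), $\theta_0$ is $\mathcal C$-increasing and has bounded variation. In particular, it is differentiable almost everywhere.*

*Proof.* For $s<t$ we have $X^{\mathsf T}\theta_0(s)\le X^{\mathsf T}\theta_0(t)$ almost surely, and hence on all of $\mathcal X$. Let $\bar x=E(X)$. There is $c>0$ such that $\bar x^{\mathsf T}w=E|X^{\mathsf T}w|\ge c|w|$ for $w\in\mathcal C$. Summing over a partition bounds the variation by $c^{-1}\bar x^{\mathsf T}\{\theta_0(b)-\theta_0(a)\}$. ∎

The same order describes non-crossing quantile planes (Yang & Tokdar, 2017). Some restriction on the range of $Z$ is inherent in (1): if its support is $\mathbb R^d$, then $\beta$ must be constant.

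### 2.2. Pseudo-likelihood estimation without smoothing

Let $G$ be a primitive of $g$. We define $\hat\theta$ to maximize
$$\sum_{i=1}^n\sum_{j=1}^{k_i}\big[Y_{ij}X_i^{\mathsf T}\theta(T_{ij})-G\{X_i^{\mathsf T}\theta(T_{ij})\}\big]\tag{2}$$
over all $\theta$ such that
$$t\mapsto X_i^{\mathsf T}\theta(t)\ \text{ is nondecreasing with values in }[-n,n]\qquad(i=1,\dots,n).\tag{3}$$
For $g=\exp$, (2) is the Poisson pseudo-likelihood, but $N$ is not assumed to be Poisson. The bound $n$ only ensures that a maximizer exists, and any sequence tending to infinity would do. The order in (3) is that of the observed cone $\mathcal C_n=\{w:X_i^{\mathsf T}w\ge0,\ i=1,\dots,n\}$, so $\mathcal X$ need not be known.

This is a finite-dimensional concave programme with linear constraints. We take $\hat\theta$ to be a right-continuous step function that jumps only at the second and later pooled visit times. All results hold for any measurable choice of maximizer.

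## 3. Asymptotic properties

### 3.1. Rate of convergence and limit distribution

The following conditions are used throughout, with positive constants $c_0$ and $C_0$.

**Condition 1.** The function $g$ is the exponential or the identity. Alternatively, $N(b)\le1$ and $g$ is a distribution function with a finite mean and a positive, continuously differentiable density.

**Condition 2.** The covariate is bounded, $E(XX^{\mathsf T})$ is nonsingular, $E\{N(a)\mid Z\}\ge c_0$ and $E[\exp\{c_0N(b)\}\mid Z]\le C_0$.

**Condition 3.** The number of visits is bounded, and the visits are independent of $N$ given $Z$. Given $Z$, the expected number of visits in a set $A\subset[a,b]$ is $\int_A\rho(t,Z)\,dt$, where $c_0\le\rho\le C_0$.

These conditions impose no continuity in time. The visit intensity $\rho$ may depend on the covariate and is never estimated.

**Theorem 1.** *Under Conditions 1–3, for every compact interval $J\subset(a,b)$,*
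$$\int_J|\hat\theta(t)-\theta_0(t)|^2\,dt=O_p(n^{-2/3}).$$
*Moreover, $\sup_J|\hat\theta-\theta_0|\le M$ with probability tending to one, for a constant $M$ that does not depend on $J$.*

To describe the local behaviour, let
$$H(t)=E[\rho(t,Z)g'\{X^{\mathsf T}\theta_0(t)\}XX^{\mathsf T}],\qquad \Sigma(t)=E[\rho(t,Z)\operatorname{var}\{N(t)\mid Z\}XX^{\mathsf T}].$$
The matrix $H(t)$ is uniformly positive definite. We call $t\in(a,b)$ *regular* if

1. $\theta_0'(t)$ exists and $x^{\mathsf T}\theta_0'(t)>0$ for all $x\in\mathcal X$;
2. $t$ is a Lebesgue point of $H$ and $\Sigma$, and $\Sigma(t)$ is nonsingular;
3. a subject has two or more visits in $[t-r,t+r]$ with probability $o(r)$ as $r\to0$.

The first requirement says that the event rate is positive at every covariate value. The other two are automatic.

**Proposition 2.** *Under Conditions 1–3, almost every $t$ that satisfies the first requirement is regular.*

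Fix a regular $t$, and write $H=H(t)$ and $v=\theta_0'(t)$. Let $B:\mathbb R\to\mathbb R^p$ be continuous with $B(0)=0$. A right-continuous $\mathcal C$-increasing function $V:\mathbb R\to\mathbb R^p$ is a *solution for $B$* if, for some vector $S(0)$, the function
$$S(u)=S(0)+B(u)-H\int_0^u\{V(s)-sv\}\,ds\tag{4}$$
satisfies
$$S(u)\in\mathcal C^*\ \text{ for all }u,\qquad S^{\mathsf T}dV=0,\qquad S(u)=o(|u|)\ \text{ as }|u|\to\infty.\tag{5}$$

**Theorem 2.** *Assume Conditions 1–3 and let $t$ be regular. Let $B$ be a two-sided Brownian motion with covariance $\Sigma(t)$ per unit time. Almost surely there is exactly one solution $V$ for $B$, and*
$$n^{1/3}\{\hat\theta(t)-\theta_0(t)\}\to V(0)$$
*in distribution. The limit has the following properties:*

*(i) $V(0)$ and $-V(0)$ have the same distribution;*

*(ii) $\alpha^{\mathsf T}V(0)$ has no atoms, for every nonzero $\alpha\in\mathbb R^p$;*

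*(iii) $\operatorname{pr}\{|V(0)|>y\}\le C\exp(-cy^3)$ for some $c,C>0$ and all $y>0$.*

The theorem gives the joint limit of the baseline and all the coefficients. By (ii) and (iii), no component of the limit is normal. Property (i) needs no symmetry of the covariates or the counts.

The rate cannot be improved in general. Take Poisson counts, one visit per subject and a smooth $\theta_0$ with positive event rates. Add $\varepsilon n^{-1/3}\chi\{n^{1/3}(\cdot-t)\}$ to one coefficient, where $\chi$ is a smooth bump. For small $\varepsilon$ the curve stays $\mathcal C$-increasing, and the Kullback–Leibler divergence between the two samples stays bounded. Le Cam's two-point argument then gives a minimax lower bound of order $n^{-1/3}$.

### 3.2. Confidence intervals and bands

The distribution of $V(0)$ depends on $\mathcal C$, $H$, $\Sigma$ and $v$. Properties (i) and (ii) let us avoid estimating them, by using the hull construction of Kuchibhotla et al. (2024). Form $L$ disjoint groups of $\lfloor n/L\rfloor$ subjects, without reference to the data, and compute $\hat\theta^{(1)},\dots,\hat\theta^{(L)}$ from them. Statements that are uniform in time need one more condition.

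**Condition 4.** On an open interval containing the compact interval $J$, every point is regular and the third requirement holds uniformly. On the same interval $\theta_0'$, $H$ and $\Sigma$ are continuous, and $H$ has bounded variation.

**Theorem 3.** *Assume Conditions 1–3 and fix $\alpha\ne0$.*

*(i) If $t$ is regular and $L\ge2$ is fixed, then*
$$\operatorname{pr}\Big\{\min_l\alpha^{\mathsf T}\hat\theta^{(l)}(t)\le\alpha^{\mathsf T}\theta_0(t)\le\max_l\alpha^{\mathsf T}\hat\theta^{(l)}(t)\Big\}\to1-2^{1-L},$$
*and the interval has length $O_p(n^{-1/3})$.*

*(ii) Assume also Condition 4 and take $L=4\lceil\log n\rceil$. At each $t$, take the interval from the $(L/4)$th smallest to the $(L/4)$th largest of the $\alpha^{\mathsf T}\hat\theta^{(l)}(t)$. With probability tending to one, this band contains $\alpha^{\mathsf T}\theta_0(t)$ for all $t\in J$. Its maximal width on $J$ is $O_p\{(\log n/n)^{1/3}\}$.*

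For example, six groups give pointwise intervals of asymptotic level $31/32$. No variance estimate, bias correction or undersmoothing is involved.

### 3.3. Asymptotic properties of integrated and smoothed estimators

Write $\|f\|_I$ for the sum of the supremum norm and the total variation of $f$ on $I$. Put $\xi_{ij}=Y_{ij}-g\{X_i^{\mathsf T}\theta_0(T_{ij})\}$ and $\ell_n=(\log n/n)^{1/3}$.

**Theorem 4.** *Under Conditions 1–4, $\sup_J|\hat\theta-\theta_0|=O_p(\ell_n)$. Uniformly over real functions $\phi$ that vanish outside $J$ and have $\|\phi\|_J\le1$,*
$$\int\phi(\hat\theta-\theta_0)\,dt=\frac1n\sum_{i,j}\phi(T_{ij})H(T_{ij})^{-1}X_i\xi_{ij}+O_p(\ell_n^2).\tag{6}$$

This is a cone-ordered counterpart of the theorem of Kiefer & Wolfowitz (1976). Since $\ell_n^2=o(n^{-1/2})$, time-averaged effects are asymptotically normal at rate $n^{1/2}$. The estimator can also be smoothed afterwards, as Mammen (1991) did for scalar isotonic regression.

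**Corollary 1.** *Assume Conditions 1–4, and let $\beta$ be twice continuously differentiable near an interior point $t$ of $J$. Let $K$ be a symmetric density of bounded variation supported on $[-1,1]$, and put $\tilde\beta(t)=\int h^{-1}K\{(s-t)/h\}\hat\beta(s)\,ds$. If $nh^3/(\log n)^4\to\infty$ and $nh^5$ is bounded, then*
$$(nh)^{1/2}\{\tilde\beta(t)-\beta(t)-\tfrac12\mu_2h^2\beta''(t)\}\to N\{0,\nu_0\Gamma(t)\}$$
*in distribution. Here $\mu_2=\int u^2K(u)\,du$, $\nu_0=\int K^2(u)\,du$, and $\Gamma$ is the lower right $d\times d$ block of $H^{-1}\Sigma H^{-1}$.*

For $d=1$ and $g=\exp$, put $q_j=E\{\rho(t,Z)\mu_0(t)e^{\beta(t)Z}Z^j\}$. Then
$$\Gamma(t)=\frac{E[\rho(t,Z)(Z-q_1/q_0)^2\operatorname{var}\{N(t)\mid Z\}]}{(q_2-q_1^2/q_0)^2}.$$
This is the form of limit stated in Corollary 1 of Wang & Yu (2019), now obtained for continuous visit times. Their formula has the squared conditional mean in place of the conditional variance.

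## 4. Examples

Without covariates, $\mathcal C=[0,\infty)$ and $V$ is the slope of the greatest convex minorant of $H^{-1}B(u)+vu^2/2$. Thus $V(0)$ is $(4v\Sigma/H^2)^{1/3}$ times a Chernoff variable, in agreement with Wellner & Zhang (2000). With one binary covariate the problem separates into two such problems.

Let $g=\exp$ and let $Z$ be uniform on $[0,1]$, as in the simulations of Wang & Yu (2019). The constraint is that $\log\mu_0$ and $\log\mu_0+\beta$ are nondecreasing. In these coordinates the off-diagonal entry of $H$ is $E\{\rho\mu_0e^{\beta Z}Z(1-Z)\}>0$, so the two monotone functions cannot be fitted separately.

If the support of $Z$ is the unit ball and $d\ge2$, the constraint is $|d\beta|\le d\log\mu_0$. The cone is circular, and no linear change of coordinates makes the order coordinatewise. Theorem 2 applies at almost every $t$ with $|\beta'(t)|<\mu_0'(t)/\mu_0(t)$.

## 5. Discussion

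The time-varying coefficient mean model contains its own shape constraint. That constraint suffices for estimation, a pointwise limit distribution and confidence intervals. Smoothing remains available as a second step when the coefficients are known to be smooth.

Several questions remain. Theorem 2 does not cover times at which the event rate vanishes for some covariate value. The pseudo-likelihood ignores dependence within subjects, and a likelihood based on increments may be more efficient. The band in Theorem 3 is conservative, and all coverage statements are for a fixed underlying distribution. Finite-sample performance has not been studied here.

## Appendix 1

### Notation and lemmas

Positive constants $c$ and $C$ may change from line to line. For a function $\psi$ of $(T,X,Y)$, let $\mathbb P_n\psi=n^{-1}\sum_{i,j}\psi(T_{ij},X_i,Y_{ij})$, and let $P\psi$ be its expectation. The letters $A$ and $I$ denote intervals, and $1_A$ is the indicator of $T\in A$. Put
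$$e=\hat\theta-\theta_0,\qquad \xi=Y-g\{X^{\mathsf T}\theta_0(T)\},\qquad\hat\xi=Y-g\{X^{\mathsf T}\hat\theta(T)\}.$$
Then $P(1_AX\xi)=0$. For a finite signed, vector or matrix measure $\mu$, integration by parts gives
$$\Big|\int_If\,d\mu\Big|\le C\|f\|_I\sup_{A\subset I}|\mu(A)|.\tag{A1}$$

For $w\in\mathcal C_n$ we have $\sum_iX_i^{\mathsf T}w=\sum_i|X_i^{\mathsf T}w|$. By the uniform law of large numbers on the unit sphere, with probability tending to one,
$$|w|\le C\bar x^{\mathsf T}w\qquad(w\in\mathcal C_n).\tag{A2}$$
On this event, the variation of any $\mathcal C_n$-increasing $f$ over $[r,s]$ is at most $C|f(s)-f(r)|$.

**Lemma 1.** *There is a left-continuous step function $S_n$ with values in $\mathcal C^*$ such that*
$$S_n(s)-S_n(r)=\mathbb P_n(1_{[r,s)}X\hat\xi)\quad(r<s),\qquad S_n^{\mathsf T}d\hat\theta=0.\tag{A3}$$
*If $\vartheta$ is affine with slope $v$, $f=\hat\theta-\vartheta$, and $r<s$ are not visit times, then*
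$$-\mathbb P_n\{1_{(r,s)}X^{\mathsf T}f(T)\hat\xi\}+\int_r^sS_n^{\mathsf T}v\,du=f(r)^{\mathsf T}S_n(r)-f(s)^{\mathsf T}S_n(s).\tag{A4}$$

*Proof.* Let $t_1<\dots<t_m$ be the pooled visit times. Put $w_l=\theta(t_l)$ and $w_{m+1}=-w_0=(n,0,\dots,0)^{\mathsf T}$. Constraint (3) is $X_i^{\mathsf T}(w_l-w_{l-1})\ge0$ for all $i$ and $1\le l\le m+1$. These constraints are linear, so the Karush–Kuhn–Tucker conditions hold at a maximizer. They give nonnegative combinations $s_l$ of the $X_i$ with
$$s_{l+1}-s_l=\mathbb P_n(1_{\{t_l\}}X\hat\xi),\qquad s_l^{\mathsf T}(w_l-w_{l-1})=0.$$
Set $S_n=s_l$ on $(t_{l-1},t_l]$, with $t_0=-\infty$ and $t_{m+1}=\infty$. This proves (A3).

Writing $f(T)=f(r)+\int_{(r,T]}df$, the first term of (A4) becomes
$$f(r)^{\mathsf T}\{S_n(r)-S_n(s)\}+\int_{(r,s)}\{S_n(u)-S_n(s)\}^{\mathsf T}df(u).$$
Since $S_n^{\mathsf T}df=-S_n^{\mathsf T}v\,du$, (A4) follows. ∎

**Lemma 2.** *If $|\psi|\le C(1+Y)$ and $0<y\le|I|$, then*
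$$\operatorname{pr}\Big\{\sup_{A\subset I}|(\mathbb P_n-P)(1_A\psi)|>y\Big\}\le C\exp(-cny^2/|I|).$$

*Proof.* It suffices to treat one coordinate of $\psi$, one visit index $j$, and initial segments $A$ of $I$. The summands are then independent. Let $D$ be $n$ times the supremum. Symmetrize, condition on the data, order the terms by visit time and apply Lévy's maximal inequality. For $0<\lambda\le c$, Conditions 2 and 3 give
$$E\exp(\lambda D)\le4\{E\cosh(2\lambda1_I\psi)\}^n\le4\exp(Cn\lambda^2|I|).$$
Apply Markov's inequality with $\lambda$ a small multiple of $y/|I|$. ∎

The next lemma is the main step. It uses Theorem 1, whose proof does not depend on it.

**Lemma 3.** *Given $\gamma>0$, there are $\eta,c,C>0$ with the following property. Fix $0<R\le1$ and a compact interval $J$ with $J+[-2R,2R]\subset(a,b)$. There are events $\Omega_n$, with probability tending to one, such that*
$$\operatorname{pr}\Big[\Omega_n\cap\Big\{\sup_{|s-t|\le r_0}\big(|e(s)|+|S_n(s)|^{1/2}\big)>Cr_0\Big\}\Big]\le C\exp(-cnr_0^3)$$
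*whenever $t\in J$, $n^{-1/3}\le r_0\le R/2$, and*
$$|\theta_0(s)-\theta_0(t)-(s-t)v|\le\eta\max(|s-t|,r_0)\qquad(|s-t|\le2R)\tag{A5}$$
*for some $v$ with $|v|\le1/\gamma$ whose closed $\gamma$-neighbourhood lies in $\mathcal C$.*

*Proof.* We choose $\eta\le1$ in Step 3. The constants in the deterministic inequalities below do not depend on it. Let $\Omega_n$ be the event that (A2) holds and that, on $J+[-2R,2R]$, we have $\sup|e|\le M$ and $\int|e|^2\le\eta^2R^3$. Its probability tends to one by Theorem 1.

Put $I_r=[t-r,t+r]$. Apply Lemma 2 at the radii $\min(2^kr_0,2R)$ and sum over the distinct radii. Outside an event of probability at most $C_\eta\exp(-c_\eta nr_0^3)$,
$$|\mathbb P_n(1_AX\xi)|+|(\mathbb P_n-P)(1_AXX^{\mathsf T})|\le\eta r^2\qquad(A\subset I_r,\ r_0\le r\le2R).\tag{A6}$$
We work on $\Omega_n$ and assume (A6). The rest of the proof is deterministic.

*Step 1: an energy inequality.* Define
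$$\vartheta(s)=\theta_0(t)+(s-t)v,\qquad f=\hat\theta-\vartheta,\qquad\tilde\xi=Y-g\{X^{\mathsf T}\vartheta(T)\},$$
$$F(r)=|f(t-r)|+|f(t+r)|,\qquad\mathcal E(r)=\int_{I_r}(|f|^2+|S_n|).$$
Let $r_0\le r\le2R$. The first entry of $XX^{\mathsf T}$ is one, so (A6) gives $\mathbb P_n1_{I_r}\le Cr$. With (A5), this yields $|\mathbb P_n(1_AX\tilde\xi)|\le C\eta r^2$ for $A\subset I_r$. Both $\hat\theta$ and $\vartheta$ are bounded on $I_r$, so (A2) and (A3) give
$$\|f\|_{I_r}\le C\{F(r)+r\}\le C,\qquad\sup_{s,s'\in I_r}|S_n(s)-S_n(s')|\le Cr\{F(r)+r\}.\tag{A7}$$

Since $g'$ is bounded below on compact sets, $-X^{\mathsf T}f\,\hat\xi\ge c(X^{\mathsf T}f)^2-X^{\mathsf T}f\,\tilde\xi$. Apply (A1) to $ff^{\mathsf T}$ and to $f$, and use (A6) and (A7). The result is
$$-\mathbb P_n(1_{I_r}X^{\mathsf T}f\,\hat\xi)\ge c\int_{I_r}|f|^2-C\eta r^2\{F(r)+r\}.$$
Also $S_n^{\mathsf T}v\ge\gamma|S_n|$, because $S_n\in\mathcal C^*$ and $v-\gamma S_n/|S_n|\in\mathcal C$. Hence (A4) gives, for all but finitely many $r$,
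$$\mathcal E(r)\le CF(r)\{|S_n(t-r)|+|S_n(t+r)|\}+C\eta r^2\{F(r)+r\}.\tag{A8}$$
For almost every $r$, $\mathcal E'(r)$ is the sum of $|f|^2+|S_n|$ over the two endpoints of $I_r$. Young's inequality therefore gives
$$\mathcal E(r)\le C_1\{\mathcal E'(r)^{3/2}+\eta r^3\}\qquad\text{for almost every }r\in[r_0,2R].\tag{A9}$$

*Step 2: the largest scale.* By (A5) and the definition of $\Omega_n$, $\int_{I_{2R}}|f|^2\le C\eta^2R^3$. So there is $r_1\in[R,2R]$ at which (A8) holds and $F(r_1)\le C\eta R$. By (A7),
$$|S_n(t\pm r_1)|\le\mathcal E(r_1)/R+CR^2.$$
Thus (A8) gives $\mathcal E(r_1)\le C\eta\,\mathcal E(r_1)+C\eta R^3$. For small $\eta$ it follows that $\mathcal E(r_1)\le C_2\eta r_1^3$.

*Step 3: descent to small scales.* Choose $\kappa>0$ so small that $\{\kappa/(2C_1)\}^{2/3}\ge3\kappa$. Then choose $\eta$ small enough for Step 2, with $C_1\eta\le\kappa/2$ and $C_2\eta\le\kappa$.

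By (A9), $\mathcal E'(r)\ge3\kappa r^2$ at almost every $r$ where $\mathcal E(r)>\kappa r^3$. The absolutely continuous function $\mathcal E(r)-\kappa r^3$ is therefore nondecreasing on every interval where it is positive. It is not positive at $r_1$, so it is not positive anywhere on $[r_0,r_1]$.

In particular $\mathcal E(2r_0)\le8\kappa r_0^3$. Hence some $r\in[r_0,2r_0]$ has $F(r)\le Cr_0$ and $|S_n(t+r)|\le Cr_0^2$. The conclusion follows from (A7) and (A5). ∎

For $q:\mathbb R\to\mathbb R^p$, write $\|q\|_H^2=\int q^{\mathsf T}Hq$ and $B^q(u)=B(u)+H\int_0^uq$.

**Lemma 4.** *Let $q$ be square integrable with compact support. If $V_1$ and $V_2$ are solutions for $B^q$ and $B$, then $\|V_1-V_2\|_H\le\|q\|_H$. In particular, each path has at most one solution.*

*Proof.* Let $S_1$ and $S_2$ be the corresponding functions (4). Put $\Delta=V_1-V_2$, $D=S_1-S_2$ and $\Phi=-D^{\mathsf T}\Delta$. Then $D'=H(q-\Delta)$, and (5) gives
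$$d\Phi=(\Delta-q)^{\mathsf T}H\Delta\,du+S_1^{\mathsf T}dV_2+S_2^{\mathsf T}dV_1\ge(\Delta-q)^{\mathsf T}H\Delta\,du.$$
Let $\Psi=(1+D^{\mathsf T}H^{-1}D)^{1/2}$. On a half-line where $q=0$ we have $\Psi'=\Phi/\Psi$. By the Cauchy–Schwarz inequality, on such a half-line,
$$d(\Phi/\Psi)\ge\big(\Delta^{\mathsf T}H\Delta/\Psi-\Phi^2/\Psi^3\big)\,du\ge0.$$
So $\Psi$ is convex on a right and a left half-line. Since $\Psi(u)=o(|u|)$, we must have $\Phi(R)\le0\le\Phi(-R)$ for all large $R$. Hence $\int_{-R}^R(\Delta-q)^{\mathsf T}H\Delta\le0$. Apply the Cauchy–Schwarz inequality and let $R\to\infty$. ∎

## Appendix 2

### Proofs of the main results

**Proof of Theorem 1.** Let $\delta=\delta_n\to0$ with $n^{2/3}\delta\to\infty$, and put $J_n=[a+\delta,b-\delta]$. Define the excess loss
$$Q_f=G\{X^{\mathsf T}(\theta_0+f)(T)\}-G\{X^{\mathsf T}\theta_0(T)\}-YX^{\mathsf T}f(T).$$

*The two end strips.* Condition 1 gives, for all real $\tau$,
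$$G(\tau)-Y\tau\ge W\tau^++Y\tau^--C(1+Y^2),$$
where $W=1$ for the exponential and the identity, and $W=1-Y$ in the binary case. The conditional means of $W$ and $Y$ given $(T,Z)$ are bounded away from zero.

Suppose that $\theta_0+f$ is $\mathcal C_n$-increasing, and let $w$ be any of its values on $J_n$. By monotonicity,
$$\mathbb P_n(1_{J_n^c}Q_f)\ge\mathbb P_n\{1_{(b-\delta,b]}W(X^{\mathsf T}w)^++1_{[a,a+\delta)}Y(X^{\mathsf T}w)^-\}-C\,\mathbb P_n\{1_{J_n^c}(1+Y^2)\}.$$
For a fixed unit vector $w$, the first term has mean at least $c\delta$ and variance $O(\delta/n)=o(\delta^2)$. It is positively homogeneous in $w$. With probability tending to one, its Lipschitz constant and the magnitude of the last term are at most $C\delta$. A finite net of the unit sphere now shows that, with probability tending to one and for all such $f$,
$$\mathbb P_n(1_{J_n^c}Q_f)\ge\delta\Big(c\sup_{J_n}|f|-C\Big).\tag{B1}$$
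Fix $M$ with $cM-C\ge1$.

*The interior.* If also $\sup_{J_n}|f|\le M$, then by (A2) $f1_{J_n}$ lies in a fixed class $\mathcal F=\{f:\|f\|_{[a,b]}\le C\}$. On this class,
$$PQ_f\ge2c_1\|f\|_2^2,\qquad|Q_f-Q_{\tilde f}|\le C(1+Y)|f(T)-\tilde f(T)|,$$
where $\|\cdot\|_2$ is the norm of $L^2[a,b]$.

We use two results of van der Vaart & Wellner (1996). By their Theorem 2.7.5, uniformly bounded monotone functions, and hence $\mathcal F$, have $L^2$ bracketing entropy $O(1/\varepsilon)$. Their Lemma 3.4.3 concerns a class whose members have Bernstein norm $[2E\{\exp|\psi|-1-|\psi|\}]^{1/2}$ less than $\varepsilon$. It bounds the expected supremum of the empirical process by $C\mathcal J\{1+\mathcal J/(\varepsilon^2n^{1/2})\}$, where $\mathcal J=\int_0^\varepsilon\{1+\log N_{[\,]}(u)\}^{1/2}du$ is the bracketing integral in that norm.

By Conditions 2 and 3, a small fixed multiple of the subject-level sum of $Q_f$ has Bernstein norm $O(\|f\|_2)$, and brackets transfer in the same way. Thus $\mathcal J=O(\varepsilon^{1/2})$, and
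$$E\sup_{f\in\mathcal F,\,\|f\|_2\le\varepsilon}|(\mathbb P_n-P)Q_f|\le C(\varepsilon/n)^{1/2}\qquad(\varepsilon\ge n^{-1/3}).$$
Markov's inequality on the shells with radii $2^kn^{-1/3}$ gives
$$\Xi_n=\sup_{f\in\mathcal F}\{|(\mathbb P_n-P)Q_f|-c_1\|f\|_2^2\}=O_p(n^{-2/3}).$$

*Conclusion.* Take $f=\lambda e$ with $\lambda=\min(1,M/\sup_{J_n}|e|)$. For large $n$, $\theta_0$ satisfies (3), so $\mathbb P_nQ_f\le0$ by convexity. Hence, with probability tending to one,
$$c_1\int_{J_n}|f|^2+\delta\Big(c\sup_{J_n}|f|-C\Big)\le\Xi_n=o_p(\delta).$$
If $\lambda<1$, the left side is at least $\delta$. So, with probability tending to one, $\lambda=1$ and $\int_{J_n}|e|^2\le C\delta$. This holds however slowly $n^{2/3}\delta$ diverges, which proves the theorem. ∎

**Proof of Proposition 2.** Almost every $t$ is a Lebesgue point of $H$ and $\Sigma$. If $\operatorname{var}\{N(t)\mid Z\}=0$, then $g\{X^{\mathsf T}\theta_0(t)\}$ is an integer. For fixed $X$, this nondecreasing function takes each value at most once among the points where its derivative is positive. By Fubini's theorem, for almost every $t$ satisfying the first requirement, the conditional variance is almost surely positive. Then $\Sigma(t)$ is nonsingular.

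Let $\rho_k$ be the intensity of visits that lie within $1/k$ of another visit of the same subject. These functions decrease with $k$ and their integrals tend to zero, so $\rho_k\to0$ almost everywhere. At a Lebesgue point of $\rho_k$, the probability of two or more visits in $[t-r,t+r]$ is at most $2r\{\rho_k(t)+o(1)\}$. Let $k\to\infty$. ∎

**Proof of Theorem 2.** For later use we allow a moving centre. Either $t_n=t$, or Condition 4 holds and $t_n\to t$ within $J$. With $s=t_n+un^{-1/3}$, define
$$e_n(u)=n^{1/3}e(s),\qquad V_n(u)=n^{1/3}\{\hat\theta(s)-\theta_0(t_n)\},\qquad\tilde S_n(u)=n^{2/3}S_n(s),$$
$$B_n(u)=n^{2/3}\,\mathbb P_n\{(1_{[a,s)}-1_{[a,t_n)})X\xi\}.$$
Then $V_n(u)=e_n(u)+uv+o(1)$, uniformly on compact sets.

*Step 1: tightness.* Since $\mathcal X$ is compact, $v$ is interior to $\mathcal C$. Choose $\gamma$ accordingly, and take $\eta$ from Lemma 3. There is an $R$ such that, for each fixed $u$ and all large $n$, (A5) holds at the centre $t'=t_n+un^{-1/3}$ for all $r_0\ge n^{-1/3}$. Under Condition 4 this follows from continuity of $\theta_0'$.

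When $t_n=t$, choose $R$ so that the remainder of the linear expansion at $t$ is at most $\eta|s-t|/4$ for $|s-t|\le3R$. If $|s-t'|\ge|u|n^{-1/3}$, the remainders at $s$ and $t'$ sum to at most $\eta|s-t'|$. Otherwise both are $o(n^{-1/3})$.

Lemma 3 therefore gives, for all $u\in\mathbb R$ and $y\ge1$,
$$\limsup_n\operatorname{pr}\Big\{\sup_{|u'-u|\le y}\big(|e_n(u')|+|\tilde S_n(u')|^{1/2}\big)>Cy\Big\}\le C\exp(-cy^3),\tag{B2}$$
with constants free of $u$ and $y$. By (A2), the variations of $V_n$ and $e_n$ on compact sets are $O_p(1)$. By Helly's theorem, $V_n$ is tight in $L^2_{\rm loc}$.

*Step 2: passage to the limit.* The covariances of $B_n$ converge to those of $B$, by the second and third requirements of regularity. The fourth moments of its $n$ independent summands add up to $O(n^{-2/3})$, and Lemma 2 gives asymptotic equicontinuity. So $B_n\to B$ in distribution, locally uniformly.

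In (A3), write $\hat\xi=\xi-g'(X^{\mathsf T}\theta_0)X^{\mathsf T}e+O(|e|^2)$. After rescaling, the quadratic term contributes $O_p(n^{-1/3})$. By (A1) and Lemma 2, so does replacing $\mathbb P_n$ by $P$ in the linear term. The Lebesgue point property of $H$, or its continuity, then gives
$$\tilde S_n(u)=\tilde S_n(0)+B_n(u)-H\int_0^u\{V_n(s)-sv\}\,ds+o_p(1),$$
uniformly on compact sets.

Every subsequence thus has a further subsequence along which $(V_n,\tilde S_n,B_n)$ converges in distribution to some $(V,S,B)$ satisfying (4). By Skorokhod's representation, take the convergence to be almost sure, jointly with the local variations of $V_n$ and with $\varepsilon_n=\max_{x\in\mathcal X}\min_i|x-X_i|\to0$.

For $x\in\mathcal X$ and $w\in\mathcal C_n$ we have $x^{\mathsf T}w\ge-\varepsilon_n|w|$. Hence $V$ has a right-continuous $\mathcal C$-increasing version. Also $S(u)\in\mathcal C^*$, because that cone is closed. The measures $dV_n$ have locally bounded variation and converge vaguely to $dV$, while $\tilde S_n$ converges locally uniformly to the continuous function $S$. So $\tilde S_n^{\mathsf T}dV_n=0$ implies $S^{\mathsf T}dV=0$. Finally, (B2) at integer $u$ and the Borel–Cantelli lemma give
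$$S(u)=O(\log|u|)\qquad\text{almost surely as }|u|\to\infty.\tag{B3}$$

Thus $V$ is a solution for $B$, and by Lemma 4 it is the only one. Its conditional distribution given $B$ is degenerate, so $V=\mathcal V(B)$ for a measurable map $\mathcal V$. All subsequential limits therefore have the same distribution.

*Step 3: pointwise convergence and symmetry.* The function $V(\cdot+s)-sv$ is a solution for $B(\cdot+s)-B(s)$. By uniqueness, $V(u)-uv$ is a stationary process. As $V$ has only countably many jumps, it is almost surely continuous at zero.

The nondecreasing functions $\bar x^{\mathsf T}V_n$ converge at the continuity points of $V$, and by (A2) their increments control those of $V_n$. Together with convergence in $L^2_{\rm loc}$, this gives $V_n(u_n)\to V(0)$ whenever $u_n\to0$. Consequently, for every positive sequence $u_n\to0$,
$$e_n(0)\to V(0)\ \text{ in distribution},\qquad\sup_{|u|\le u_n}|e_n(u)-e_n(0)|=o_p(1).\tag{B4}$$
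Property (iii) follows from (B2).

The right-continuous version of $u\mapsto-V(-u)$ is $\mathcal C$-increasing. With $S(-u)$ in place of $S(u)$, it satisfies (4) and (5) for the path $B(-u)$. This path has the same distribution as $B$, which proves (i).

*Step 4: absence of atoms.* The argument is in the spirit of the density criterion of Bouleau & Hirsch (1991). Fix $\alpha\ne0$ and $y\in\mathbb R$, and let
$$U=\big\{u\in[-1,1]:\alpha^{\mathsf T}\{V(u)-uv\}=y\big\}.$$
By stationarity, $E|U|=2\operatorname{pr}\{\alpha^{\mathsf T}V(0)=y\}$. It suffices to show that $|U|=0$ almost surely.

First fix a square-integrable $q$ with compact support. Since $\Sigma(t)$ is nonsingular, the Cameron–Martin theorem shows that $B^{\varepsilon q}$ and $B$ have equivalent distributions. So, almost surely, a solution for $B^{\varepsilon q}$ exists for almost all $\varepsilon$ and for all rational $\varepsilon$. By Lemma 4, the map
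$$\varepsilon\mapsto\Big(u\mapsto\big|\alpha^{\mathsf T}\{\mathcal V(B^{\varepsilon q})(u)-uv\}-y\big|\Big)$$
extends to a Lipschitz map from $\mathbb R$ to the Hilbert space $L^2[-1,1]$. It is therefore differentiable at almost every $\varepsilon$. By Fubini's theorem and equivalence of the distributions, it is almost surely differentiable at $\varepsilon=0$. On $U$ its values are nonnegative and vanish at $\varepsilon=0$, so its derivative vanishes on $U$. Thus, as $\varepsilon\to0$ through the rationals,
$$\big\|\alpha^{\mathsf T}\{\mathcal V(B^{\varepsilon q})-V\}\big\|_{L^2(U)}=o(|\varepsilon|).\tag{B5}$$
Almost surely, (B5) holds for every $q$ in a countable set of compactly supported functions that is dense in $L^2$.

Next, the increments of $V$ on $[2,\infty)$ almost surely span $\mathbb R^p$. Otherwise $w^{\mathsf T}V$ is constant there for some $w\ne0$. By (4) and (B3), $w^{\mathsf T}H^{-1}B(u)$ is then a polynomial of degree at most two plus $O(\log u)$. Put $u_l=4^l$ and
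$$\zeta_l=u_l^{-1/2}\{B(4u_l)-3B(3u_l)+3B(2u_l)-B(u_l)\}.$$
We would have $w^{\mathsf T}H^{-1}\zeta_l\to0$. But the $\zeta_l$ are independent and identically distributed nonsingular normal vectors, so almost surely every point of $\mathbb R^p$ is a limit point of them. This excludes all $w\neq0$ at once. The same argument applies on $(-\infty,-2]$.

We can therefore find a step function $\chi$, compactly supported outside $[-1,1]$, such that
$$q_*(u)=\int_{(-\infty,u]}\chi\,dV$$
equals $\alpha$ on $[-1,1]$ and has compact support. For small $\varepsilon$, the function $V+\varepsilon q_*$ has increments $(1+\varepsilon\chi)\,dV$ in $\mathcal C$. It is a solution for $B^{\varepsilon q_*}$, with $S$ unchanged. Lemma 4 holds path by path, so
$$\|\mathcal V(B^{\varepsilon q})-V-\varepsilon q_*\|_H\le|\varepsilon|\,\|q-q_*\|_H.$$
Combining this with (B5) gives $|\alpha|\,|U|^{1/2}\le C\|q-q_*\|_H$ for every $q$ in the dense set. Hence $|U|=0$, which proves (ii). ∎

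**Proof of Theorem 3.** By Theorem 2, each of the $L$ independent errors is positive with probability tending to $1/2$, and negative with probability tending to $1/2$. Each is $O_p(n^{-1/3})$. This proves (i).

For (ii), let $m=\lfloor n/L\rfloor$. Divide $J$ into $O(n^{1/3})$ cells of length at most $n^{-1/3}=o(m^{-1/3})$. Apply (B4) at sample size $m$, along subsequences of cells that converge to a point. Uniformly over cells, the error $\alpha^{\mathsf T}(\hat\theta^{(l)}-\theta_0)$ is positive throughout the cell with probability $1/2+o(1)$, and likewise negative.

The band covers on a cell if at least $L/4$ groups are of each kind. By Hoeffding's inequality, this fails with probability at most
$$2\exp[-2L\{1/4-o(1)\}^2]\le n^{-1/2+o(1)}.$$
A union bound over the cells proves coverage.

By (B4) and Theorem 2(iii), whose constants are uniform on $J$, there is $y$ such that the error exceeds $ym^{-1/3}$ in absolute value somewhere on a given cell with probability at most $1/50$, for large $n$. This happens for at least $L/4$ groups with probability at most $2^L50^{-L/4}\le n^{-1}$. A second union bound shows that the width is at most $2ym^{-1/3}$ with probability tending to one. ∎

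**Proof of Theorem 4.** Under Condition 4, one choice of $\gamma$ and $R$ satisfies the assumptions of Lemma 3 at every $t\in J$, with $v=\theta_0'(t)$. Take $r_0$ to be a large multiple of $\ell_n$, and apply a union bound over a grid of spacing at most $r_0$ that includes the endpoints of $J$. On the $r_0$-neighbourhood of $J$,
$$\sup|e|=O_p(\ell_n),\qquad\sup|S_n|=O_p(\ell_n^2).$$

Since $H^{-1}$ has bounded variation, (A1) and (A3) give $\mathbb P_n(1_AH^{-1}X\hat\xi)=O_p(\ell_n^2)$, uniformly in $A\subset J$. Here $H$ is evaluated at $T$. Put $\psi=H^{-1}g'(X^{\mathsf T}\theta_0)XX^{\mathsf T}$. Expanding $\hat\xi$ yields
$$\mathbb P_n(1_A\psi e)=\mathbb P_n(1_AH^{-1}X\xi)+O_p(\ell_n^2),\qquad P(1_A\psi e)=\int_Ae,$$
where $P$ treats $e$ as a fixed function.

Divide $J$ into $O(1/\ell_n)$ blocks $I$ of length of order $\ell_n$. Uniformly over the blocks, $\|e\|_I=O_p(\ell_n)$ by (A2), and $\sup_{A\subset I}|(\mathbb P_n-P)(1_A\psi)|=O_p(\ell_n^2)$ by Lemma 2. Summing (A1) over the blocks gives $(\mathbb P_n-P)(1_A\psi e)=O_p(\ell_n^2)$, uniformly in $A\subset J$. This proves (6) for indicators of intervals, and (A1) extends it to all $\phi$. ∎

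**Proof of Corollary 1.** Apply (6) to a multiple of $\phi(s)=h^{-1}K\{(s-t)/h\}$, for which $\|\phi\|_J=O(1/h)$. The remainder is $O_p(\ell_n^2/h)=o_p\{(nh)^{-1/2}\}$. The leading term, multiplied by $(nh)^{1/2}$, is a sum of independent centred vectors whose fourth moments add up to $O\{1/(nh)\}$. Its covariance tends to $\nu_0H(t)^{-1}\Sigma(t)H(t)^{-1}$, since terms involving two visits of one subject vanish by the third requirement of regularity. Lyapunov's theorem and the expansion $\int\phi\beta=\beta(t)+\tfrac12\mu_2h^2\beta''(t)+o(h^2)$ complete the proof. ∎
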